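# Sharp moment conditions for approximate maximum likelihood estimation of ergodic diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euler approximate maximum likelihood estimator $\hat\vartheta_{n,T}$ of the drift parameter of a scalar ergodic diffusion, sampled with step $\delta=T/n\to0$ as $T\to\infty$, is compared with the continuous-time maximum likelihood estimator $\hat\vartheta_T$. Huzak proved that their difference is $O_{\mathbb P}(\sqrt\delta)$, and that $\hat\vartheta_{n,T}$ is efficient if $T\delta\to0$, assuming moments of order 32. We show that the critical order for both statements is three. Let the model be identifiable and regular in the parameter. Suppose that an envelope of its coefficients has a weak moment of order $p\in(2,4]$, with matching bounds on the derivative of the envelope and on the one-step Euler error. Then the difference is $O_{\mathbb P}(\delta^{\min(1/2,\,p/2-1)})$, and $\hat\vartheta_{n,T}$ is efficient if $T\delta^{p-2}\to0$. For each $p<4$ there is such a model in which the last condition is necessary. For each $p<3$ there are such a model and a sampling scheme for which no function of the observations is within $O_{\mathbb P}(\sqrt\delta)$ of $\hat\vartheta_T$, even if the true parameters are known. In the Cox–Ingersoll–Ross model with Feller ratio $\nu>1$, the $\sqrt\delta$ bound holds along all equidistant schemes if and only if $\nu\ge3/2$.

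**Key words.** parameter estimation, ergodic diffusions, discrete observation, moment conditions, lower bounds

## 1 Introduction

Consider a positive recurrent diffusion on an open interval $E$, given by
$$dX_t=\mu(X_t,\vartheta)\,dt+\sqrt\sigma\,b(X_t)\,dW_t,\qquad X_0=x_0. \tag{1}$$
The drift parameter $\vartheta$ is to be estimated from the values of $X$ at the times $t_i=i\delta$, $0\le i\le n$, where $T=n\delta\to\infty$ and $\delta\to0$. The approximate maximum likelihood estimator (AMLE) $\hat\vartheta_{n,T}$ maximizes the Euler discretization of the continuous-time log-likelihood. Its distance from the continuous-time maximum likelihood estimator (MLE) $\hat\vartheta_T$ measures the effect of discretization.

For fixed $T$ this distance was studied in [15, 11, 12]. In the ergodic case, efficiency under $T\delta^2\to0$ and higher-order refinements are classical [9, 22, 14, 20]. That theory is usually developed for coefficients of polynomial growth and invariant laws with all moments finite.

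Huzak [11, Theorem 4.6] allows coefficients that are singular at the ends of $E$ and states explicit integrability conditions. He proves that
$$\hat\vartheta_{n,T}-\hat\vartheta_T=O_{\mathbb P}(\sqrt\delta) \tag{2}$$
with no relation between $T$ and $\delta$, and deduces efficiency when $T\delta\to0$. He assumes that $\mu/b$ and $b'$ have 32 moments under the invariant law, together with conditions on further derivatives and an exponential moment condition. For the Cox–Ingersoll–Ross (CIR) model his result requires the Feller ratio $\nu=2\beta/\sigma$ to exceed 16.

More is known about the CIR model itself. Discretized likelihood estimators were studied in [4]. Asymptotic normality is proved in [7] for $\nu>2$ along polynomial schemes with $T\delta\to0$, and in [6] for a Gaussian quasi-likelihood estimator with $\nu>5$. Azencott and Gadhyan [3] point out the heavy tails of the AMLE at a fixed step when $\nu<2$. Ning [17] proves local asymptotic normality of the sampled experiment for all $\nu>1$; see [18] for related models. We are not aware of earlier work that determines the integrability needed for (2), or that shows (2) to be unattainable by all estimators.

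We measure integrability by an index $p\in(2,4]$, defined by assumptions (M$_p$) and (E$_p$) of Section 4. Under these and the usual regularity assumptions we prove the following.

1. The distance $\hat\vartheta_{n,T}-\hat\vartheta_T$ obeys an explicit bound for every $p$. For $p=3$ the bound is exactly (2). For $p=4$, which covers every model satisfying the ergodic hypotheses of [11], it is $\delta+\sqrt{\delta/T}$.
2. The AMLE is efficient if $T\delta^{p-2}\to0$. For each $p<4$ this condition is necessary in a model with $b\equiv1$.
3. In the CIR model with $1<\nu<2$, the best rate at which any function of the observations approximates $\hat\vartheta_T$ is $\sqrt{\delta^{\nu-1}/T}$, provided $T\delta^{\nu-1}\to\infty$.

Thus the order 32 can be lowered to 3 and, for (2), the constant 16 to $3/2$. Neither can be lowered further. In the case of (2) this remains true if the Euler scheme is replaced by any other method. We treat only the drift estimator, whose definition does not involve $\sigma$.

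The upper bound combines a truncation at the level $\delta^{-1/2}$ with the forward–backward martingale decomposition of Lyons and Zheng [16]. Uniformity in $\vartheta$ comes from Sobolev embedding, which plays the role of the Fourier expansion in [11]. The lower bounds condition on the observed values, an idea that goes back to Clark and Cameron [8] and is used for occupation functionals in [1].

Sections 2 and 3 fix the notation and define the estimators. Section 4 states the results, and Section 5 checks the assumptions in examples. The theorems are proved in Section 6 and the lemmas in the Appendix.

## 2 Notations

The parameter set $\Theta\subset\mathbb R^d$ is bounded, open and convex. The true value $\vartheta_0\in\Theta$ and $\sigma>0$ are fixed. We write $\mathbb P$ for the law of (1) with $\vartheta=\vartheta_0$, $\pi$ for the invariant probability, and $\mathbb P_\pi$, $\mathbb P_x$ for the laws with $X_0\sim\pi$ and $X_0=x$. We put $\pi(u;A)=\int_Au\,d\pi$ and $\pi(u)=\pi(u;E)$.

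A *scheme* is a sequence of pairs $(n,T)$ with $T\to\infty$ and $\delta=T/n\to0$. All limits are taken along a scheme, and we assume $\delta\le1\le T$. For $t\in[t_i,t_{i+1})$ put $\underline t=t_i$. The $\sigma$-algebra generated by $X_{t_0},\dots,X_{t_n}$ is $\mathcal F_{n,T}$.

"With high probability" (w.h.p.) means with $\mathbb P$-probability tending to one. The letters $c,C$ denote positive constants that depend only on the model and may change from line to line.

Let $\mathbb H$ be the $L^2$-Sobolev space of order $\lfloor d/2\rfloor+3$ on $\Theta$, with norm $\|\cdot\|$. It is a separable Hilbert space, it embeds continuously in $C^2(\overline\Theta)$, and $\|uv\|\le C\|u\|\|v\|$. We regard $\mu(x)=\mu(x,\cdot)$ as an element of $\mathbb H$. Primes denote derivatives in $x$, and
$$f=\mu/b,\qquad h=\mu/b^2,\qquad \mu_0=\mu(\cdot,\vartheta_0),\qquad f_0=\mu_0/b .$$

## 3 Estimation method

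Up to the factor $1/\sigma$ and terms free of $\vartheta$, the continuous-time log-likelihood and its Euler approximation are the $\mathbb H$-valued random variables
$$\ell_T=\int_0^Th(X_t)\,dX_t-\frac12\int_0^Tf^2(X_t)\,dt,\qquad
\ell_{n,T}=\int_0^Th(X_{\underline t})\,dX_t-\frac12\int_0^Tf^2(X_{\underline t})\,dt .$$
The second one is $\mathcal F_{n,T}$-measurable. The MLE $\hat\vartheta_T$ and the AMLE $\hat\vartheta_{n,T}$ are measurable points of maximum of $\ell_T$ and $\ell_{n,T}$ on $\overline\Theta$.

Let $I=\pi(\nabla_\vartheta f\,\nabla_\vartheta f^\top)$, evaluated at $\vartheta_0$. We call the AMLE *efficient* along a scheme if $\sqrt T(\hat\vartheta_{n,T}-\vartheta_0)$ converges in law to $\mathcal N(0,\sigma I^{-1})$.

## 4 Main results

### 4.1 Upper bounds

We use two standing assumptions.

**(H1)** $b\in C^1(E)$, $b>0$, and $\mu\in C^1(E;\mathbb H)$. For $\vartheta=\vartheta_0$ the solution of (1) stays in $E$ and is positive recurrent.

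**(H2)** $\pi\big((f(\cdot,\vartheta)-f_0)^2\big)>0$ for all $\vartheta\in\overline\Theta\setminus\{\vartheta_0\}$, and $I$ is positive definite.

The other two assumptions depend on an index $p\in(2,4]$.

**(M$_p$)** There is a locally Lipschitz function $G:E\to[1,\infty)$ such that $\|f\|\le G$, $|b'|\le G$, $\|\mu'\|\le G^2$, and
$$\pi\big(G^4+G^2|bG'|;\ G\le L\big)\le CL^{4-p}\qquad\text{for all }L\ge1. \tag{3}$$

**(E$_p$)** The one-step error $\zeta_t=(X_t-X_0)/b(X_0)-\sqrt\sigma W_t$ satisfies $\mathbb P_\pi(|\zeta_t|>Lt)\le CL^{-p}$ for all $L\ge1$ and all $t$ in some interval $(0,t_*]$.

Condition (3) is a weak moment condition of order $p$. It holds whenever $\pi(G^p+G^{p-2}|bG'|)<\infty$. Summing it over the sets $\{2^jL<G\le2^{j+1}L\}$ gives
$$\pi(G^a;\ G>L)\le CL^{a-p},\qquad a=0,1,2. \tag{4}$$

If $b$ is constant, (E$_p$) follows from (M$_p$). Indeed, then $\zeta_t=\int_0^tf_0(X_s)\,ds$, and so
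$$\mathbb P_\pi(|\zeta_t|>2Lt)\le L^{-1}\pi\big((|f_0|-L)_+\big)\le CL^{-p}. \tag{5}$$
In general (E$_p$) replaces the exponential moment condition of [11]. Example 5.3 shows that it cannot be omitted.

Put $N=T\delta^{p/2-1}$ and
$$r_p=\begin{cases}\delta^{p/2-1},&N\ge1,\\[2pt] \sqrt\delta\;T^{(3-p)/(p-2)},&N\le1.\end{cases}$$
Then $r_3=\sqrt\delta$, $r_4=\max(\delta,\sqrt{\delta/T})$, and always $r_p\le\delta^{\min(1/2,\,p/2-1)}$.

**Theorem 4.1.** *Let $2<p\le4$, and assume (H1), (H2), (M$_p$) and (E$_p$). For every $x_0\in E$ and every scheme:*

*(i) $\hat\vartheta_{n,T}-\hat\vartheta_T=O_{\mathbb P}(r_p)$;*

*(ii) if $T\delta^{p-2}\to0$, the AMLE is efficient.*

*Along schemes with $N\to0$, assumption (E$_p$) is not needed.*

### 4.2 Lower bounds

Let $\vartheta=(\alpha,\beta)^\top$ and $\overline\Theta\subset\{\alpha>0,\ \beta>\sigma/2\}$. The *CIR model* is
$$dX_t=(\beta-\alpha X_t)\,dt+\sqrt{\sigma X_t}\,dW_t,\qquad x_0>0. \tag{6}$$
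The *root model* is the equation for $Y=2\sqrt X$:
$$dY_t=m(Y_t,\vartheta)\,dt+\sqrt\sigma\,dW_t,\qquad m(y,\vartheta)=\frac{2\beta-\sigma/2}{y}-\frac{\alpha y}2. \tag{7}$$
It has the form (1) with $b\equiv1$, and a translation of $\beta$ removes $\sigma$ from its drift.

The two models have the same $\mathcal F_{n,T}$. Their functions $\ell_T$ differ by a term free of $\vartheta$, so they have the same MLE. Their AMLEs are different. Let $\nu=2\beta/\sigma$ at the true parameter. By Example 5.2, for $1<\nu<2$ both models satisfy the assumptions of Theorem 4.1 with $p=2\nu$, and then $N=T\delta^{\nu-1}$.

The first lower bound concerns arbitrary estimators.

**Theorem 4.2.** *In model (6) or (7), let $1<\nu<2$ and $T\delta^{\nu-1}\to\infty$.*

*(i) For all $\mathcal F_{n,T}$-measurable random vectors $Z_{n,T}$, which may depend on $\vartheta_0$ and $\sigma$, and all $\varepsilon>0$,*
$$\limsup\ \mathbb P\Big(|Z_{n,T}-\hat\vartheta_T|\le\varepsilon\sqrt{\delta^{\nu-1}/T}\Big)\le C\varepsilon .$$

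*(ii) The estimator $\tilde\vartheta_{n,T}$ defined in (16), which uses neither $\vartheta_0$ nor $\sigma$, satisfies $\tilde\vartheta_{n,T}-\hat\vartheta_T=O_{\mathbb P}\big(\sqrt{\delta^{\nu-1}/T}\big)$.*

The second shows that the first branch of $r_p$ and the condition $T\delta^{p-2}\to0$ are exact for every $p<4$.

**Theorem 4.3.** *In the root model (7), let $1<\nu<2$ and $p=2\nu$.*

*(i) If $T\delta^{p/2-1}\to\infty$, then $|\hat\vartheta_{n,T}-\hat\vartheta_T|\ge c\,\delta^{p/2-1}$ w.h.p.*

*(ii) The AMLE is efficient along a scheme if and only if $T\delta^{p-2}\to0$.*

Let $\mathcal C_p$ be the class of models satisfying (H1), (H2), (M$_p$) and (E$_p$).

**Corollary 4.4.** *For $2<p\le4$, each of the following statements holds for all models in $\mathcal C_p$ if and only if $p\ge3$.*

*(a) The bound (2) holds along every scheme.*

*(b) Along every scheme with $T\delta\to0$, some $\mathcal F_{n,T}$-measurable $Z_{n,T}$ satisfies $Z_{n,T}-\hat\vartheta_T=O_{\mathbb P}(\sqrt\delta)$.*

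*(c) The AMLE is efficient along every scheme with $T\delta\to0$.*

*Efficiency along every scheme with $T\delta^2\to0$ holds throughout $\mathcal C_p$ if and only if $p=4$. In the CIR model with $\nu>1$, each of (a) and (b) holds if and only if $\nu\ge3/2$.*

**Remark 4.5.** For $2<p\le3$, no method improves on the AMLE over $\mathcal C_p$ if the rate is to depend on $\delta$ alone, as in (2). The AMLE has the rate $\delta^{p/2-1}$ along all schemes. The lower bound of Theorem 4.2 equals $\delta^{p/2-1}/\sqrt N$, and $N$ may tend to infinity arbitrarily slowly. Hence every rate $o(\delta^{p/2-1})$ fails for all estimators along some scheme.

**Remark 4.6.** For the Ornstein–Uhlenbeck process the AMLE has a well-known bias of order $\delta$. So moments beyond the fourth cannot relax the condition $T\delta^2\to0$. We do not prove a lower bound matching $r_p$ along schemes with $N\to0$.

## 5 Examples

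**Example 5.1. The class of [11].** Hypotheses (H1b)–(H5b) of [11] imply (H1) and (H2), after replacing $b$ by $-b$ if necessary. They also give
$$\|f\|,\ b'\in L^{32}(\pi),\qquad \|\mu'\|,\ bb''\in L^{16}(\pi),\qquad \|b\mu''\|\in L^8(\pi).$$
Take $G^2=1+\|f\|^2+b'^2+\|\mu'\|$. Since $bf'=\mu'-fb'$, we have $2G|bG'|\le4G^3+2G|bb''|+\|b\mu''\|$. Hence (M$_4$) holds.

Put $J_t=b(X_t)/b(X_0)$. The exponential condition in (H2b) implies that $J_t$ is bounded in $L^8(\mathbb P_\pi)$ for small $t$ [11, Lemma 6.5]. Itô's formula gives $\|\log J_t\|_{L^8}\le C\sqrt t$. Since $|J-1|\le(1+J)|\log J|$, it follows that $\|J_t-1\|_{L^4}\le C\sqrt t$. Finally,
$$\zeta_t=\int_0^tJ_sf_0(X_s)\,ds+\sqrt\sigma\int_0^t(J_s-1)\,dW_s,$$
so $\|\zeta_t\|_{L^4}\le Ct$ and (E$_4$) holds. These models therefore belong to $\mathcal C_4$.

**Example 5.2. The CIR and root models.** Let $\nu>1$. Then (H1) holds, and the invariant law of $X$ is the gamma law with shape $\nu$ and rate $2\alpha/\sigma$. Assumption (H2) holds because $x^{1/2}$ and $x^{-1/2}$ are linearly independent.

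In both models take $G=C(x^{1/2}+x^{-1/2})$ with $C$ large, where $x=y^2/4$. The pointwise bounds of (M$_p$) hold, $|bG'|\le CG^2$, and
$$\pi(G^4;\ G\le L)\le C+C\int_{L^{-2}}^1x^{\nu-3}\,dx .$$
So (M$_p$) holds with $p=2\nu$ if $\nu<2$, with every $p<4$ if $\nu=2$, and with $p=4$ if $\nu>2$. In the root model (E$_p$) follows from (5).

In the CIR model,
$$\zeta_t=\int_0^tm(Y_s,\vartheta_0)\,ds+\frac{(Y_t-Y_0)^2}{2Y_0}.$$
The first term is covered by (5). For the second, let $a=\sup_{s\le t}\|X_s-x\|_{L^8(\mathbb P_x)}$, which is finite. The Burkholder–Davis–Gundy inequality gives $a\le Ct(1+x+a)+C\sqrt{t(x+a)}$. Hence $a\le C(\sqrt{xt}+t+tx)$ for small $t$.

Now use $|Y_t-Y_0|\le2|X_t-x|/\sqrt x$ if $x\ge t$, and $|Y_t-Y_0|\le2|X_t-x|^{1/2}$ if $x<t$. This gives $\|Y_t-Y_0\|_{L^8(\mathbb P_x)}^2\le Ct(1+x)$. The second term of $\zeta_t$ therefore has $L^4(\mathbb P_x)$-norm at most $CtG(x)$. It exceeds $Lt$ with $\mathbb P_\pi$-probability at most
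$$\pi(G>L)+CL^{-4}\pi(G^4;\ G\le L)\le CL^{-p}.$$
Thus (E$_p$) holds for the same $p$ as (M$_p$).

**Example 5.3. Moments alone are not enough.** Let $\sigma=1$, let $\Theta$ be a bounded interval, and put
$$dY_t=(\vartheta-Y_t)\,dt+dW_t,\qquad X_t=\int_0^{Y_t}e^{y^3}dy .$$
Then $X$ solves (1) with $b(X)=e^{Y^3}$ and $f(X,\vartheta)=\vartheta-Y+\frac32Y^2$. Assumptions (H1), (H2) and (M$_4$) hold with $G=C(1+Y^2)$, which has all moments. The function $\ell_{n,T}$ is a concave parabola with vertex at
$$\frac1T\sum_{i<n}\int_{Y_{t_i}}^{Y_{t_{i+1}}}e^{y^3-Y_{t_i}^3}\,dy+\frac1n\sum_{i<n}\Big(Y_{t_i}-\frac32Y_{t_i}^2\Big).$$
Each integral is at least $Y_{t_{i+1}}-Y_{t_i}$ and has stationary mean $+\infty$. For fixed $\delta$, the ergodic theorem shows that the vertex tends to $+\infty$ a.s. as $n\to\infty$. If $\delta\to0$ slowly enough, it follows that $\hat\vartheta_{n,T}=\sup\Theta$ w.h.p. The AMLE is then inconsistent.

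## 6 Proofs

We use standard properties of positive recurrent scalar diffusions [13]. The stationary process is reversible, the transition laws have densities with respect to $\pi$, and the ergodic theorem holds from every initial point. The first lemma lets us do most computations under $\mathbb P_\pi$.

**Lemma 6.1.** *Assume (H1), and let $j=\lceil1/\delta\rceil$, so that $t_j\in[1,2]$. If a sequence of path functionals is $O_{\mathbb P_\pi}(1)$, then the same functionals of the shifted path $(X_{t_j+t})_{t\ge0}$ are $O_{\mathbb P}(1)$. The same holds with $o$ in place of $O$.*

The next lemma is a consequence of the decomposition in [16]. A bound of this form for more general stationary Markov processes is given in [2].

**Lemma 6.2.** *Assume (H1). If $u$ is a $C^1$ function on $E$ with values in $\mathbb R$ or $\mathbb H$, then for every $1\le k\le n$,*
$$\mathbb E_\pi\Big\|\int_0^{t_k}\big(u(X_t)-u(X_{\underline t})\big)dt\Big\|^2\le\sigma\,t_k\,\delta^2\,\pi(\|bu'\|^2).$$

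### 6.1 Upper bounds

For $x,z\in E$ put
$$\Lambda(x,z)=\Big|\int_x^z\frac{dw}{b(w)}\Big|,\qquad S(x,z)=\Big|\int_x^z\frac{G^2(w)}{b(w)}\,dw\Big|,$$
and let $G_t^*=\sup_{s\le t}G(X_s)$. Part (i) of the next lemma is an elementary version of the capacity bounds for hitting probabilities of symmetric processes [10].

**Lemma 6.3.** *Assume (H1) and (M$_p$), and let $L\ge1$.*

*(i) $\mathbb P_\pi(G_t^*\ge L)\le C(1+tL^2)L^{-p}$ for all $t\ge0$.*

*(ii) $\mathbb E_\pi\big[e^{2L\Lambda(X_0,X_t)}S(X_0,X_t)^2;\ G_t^*<L\big]\le CtL^{4-p}$ for $0\le t\le L^{-2}$.*

**Theorem 6.4.** *Under (H1), (M$_p$) and (E$_p$), we have $\|\ell_{n,T}-\ell_T\|=O_{\mathbb P}(Tr_p)$. If $N\to0$, (E$_p$) is not needed.*

*Proof.* Put $\psi=Tr_p$. Thus $\psi=N$ if $N\ge1$, and $\psi=N^{1/(p-2)}=\sqrt\delta\,T^{1/(p-2)}$ if $N\le1$.

*Step 1: decomposition.* Let $F$ be an $\mathbb H$-valued primitive of $ff'-h'\mu_0$, and set
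$$e(x,z)=(h(x)-h(z))\,b(z),\qquad R(x,z)=\int_x^zh'(w)\big(\mu_0(w)-\mu_0(z)\big)dw .$$
Then
$$(h(x)-h(z))\mu_0(z)+\tfrac12\big(f^2(z)-f^2(x)\big)=F(z)-F(x)+R(x,z).$$
Hence $\ell_{n,T}-\ell_T=\sum_{i<n}\xi_i$, where
$$\xi_i=\sqrt\sigma\int_{t_i}^{t_{i+1}}e(X_{t_i},X_t)\,dW_t+\int_{t_i}^{t_{i+1}}\big(F(X_t)-F(X_{t_i})\big)dt+\int_{t_i}^{t_{i+1}}R(X_{t_i},X_t)\,dt. \tag{8}$$

We have $bf'=\mu'-fb'$ and $b^2h'=\mu'-2fb'$. So $\|b^2h'\|\le3G^2$, $\|bF'\|\le CG^3$ and $|\mu_0'|\le CG^2$. If $G\le L$ between $x$ and $z$, the ratio of any two values of $b$ on that segment is at most $e^{L\Lambda(x,z)}$, because $|b'|\le L$ there. In that case
$$\|e(x,z)\|\le3e^{L\Lambda(x,z)}S(x,z),\qquad \|R(x,z)\|\le Ce^{L\Lambda(x,z)}S(x,z)^2. \tag{9}$$

*Step 2: truncation.* Until Step 5 we work under $\mathbb P_\pi$. Fix $1\le L\le\delta^{-1/2}$. Let $\chi_t$ be the indicator that $G(X_s)<L$ for all $s\in[\underline t,t]$. Let $F_L$ be a primitive of $F'\min(1,(2-G/L)_+)$. By (3), $\pi(\|bF_L'\|^2)\le CL^{6-p}$.

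In (8) replace $e$, $F$, $R$ by $\chi_te$, $F_L$, $\chi_tR$. Call the sum of the first two resulting terms $\xi_i'$, and the third term $\xi_i''$. Then $\xi_i=\xi_i'+\xi_i''$ a.s. outside the event
$$B_i=\Big\{\sup_{t_i\le t\le t_{i+1}}G(X_t)\ge L\Big\}.$$
For the terms containing $e$ and $R$, use the Itô isometry, (9) and Lemma 6.3(ii). For the term containing $F_L$, use Lemma 6.2 and $\delta L^2\le1$. For $1\le k\le n$ this gives
$$\mathbb E_\pi\Big\|\sum_{i<k}\xi_i'\Big\|^2+\mathbb E_\pi\sum_{i<k}\|\xi_i''\|\le C\,t_k\,\delta L^{4-p}. \tag{10}$$

*Step 3: the exceptional intervals.* Take $L=\delta^{-1/2}$. By Lemma 6.3(i), $\mathbb P_\pi(B_0)\le CL^{-p}$. For $k=1$ the right side of (10) is also $CL^{-p}$. By Cauchy–Schwarz,
$$\mathbb E_\pi[\|\xi_0'+\xi_0''\|;\ B_0]\le CL^{-p}. \tag{11}$$

We claim the same bound for $\xi_0$. Directly from the definitions of $\ell_{n,T}$ and $\ell_T$,
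$$\xi_0=\sqrt\sigma\int_0^\delta\big(f(X_0)-f(X_t)\big)dW_t+f(X_0)\zeta_\delta-\frac\delta2f^2(X_0)+\int_0^\delta\Big(\frac12f^2-ff_0\Big)(X_t)\,dt .$$
Let $Z$ be $G(X_t)$ or $|\zeta_\delta|/\delta$. By (4) or (E$_p$), respectively,
$$\mathbb E_\pi[Z^2;\ B_0]\le L^2\,\mathbb P_\pi(B_0)+\mathbb E_\pi[Z^2;\ Z>L]\le CL^{2-p}.$$
The last three terms of $\xi_0$ therefore contribute at most $C\delta L^{2-p}=CL^{-p}$.

In the stochastic integral, split $f=f1_{\{G\le L\}}+f1_{\{G>L\}}$. By (3), the first part of the integral has $L^4$-norm at most $C\sqrt\delta\,L^{1-p/4}=CL^{-p/4}$. By (4), the second has $L^2$-norm at most $C\sqrt\delta\,L^{1-p/2}=CL^{-p/2}$. By Hölder's inequality each part contributes at most $CL^{-p}$ on $B_0$. This proves the claim.

Since $nL^{-p}=N$, stationarity, (10), (11) and the claim yield
$$\mathbb E_\pi\|\ell_{n,T}-\ell_T\|\le C(\sqrt N+N). \tag{12}$$
This is at most $C\psi$ when $N\ge1$.

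*Step 4: the case $N\le1$.* Let $A\ge1$ and $L=AT^{1/(p-2)}$, so that $L\sqrt\delta=A\psi$.

Suppose first that $A\psi\le1$. Then Step 2 applies, and $T\delta L^{4-p}\le\delta L^2=(A\psi)^2$. By (10), $\mathbb E_\pi\|\sum_{i<n}(\xi_i'+\xi_i'')\|\le CA\psi$. By Lemma 6.3(i), $\mathbb P_\pi(G_T^*\ge L)\le CA^{2-p}$. Hence
$$\mathbb P_\pi\big(\|\ell_{n,T}-\ell_T\|>A^2\psi\big)\le C(A^{2-p}+A^{-1}).$$
If $A\psi>1$, the same inequality follows from (12).

Thus $\|\ell_{n,T}-\ell_T\|=O_{\mathbb P_\pi}(\psi)$ along every scheme. If $N\to0$, then for each $A$ eventually $A\psi\le1$. In that case Step 3, the only place where (E$_p$) was used, is not needed.

*Step 5: fixed initial point.* Let $j=\lceil1/\delta\rceil$. Since $\psi$ is increasing in $T$, Lemma 6.1 gives $\|\sum_{j\le i<n}\xi_i\|=O_{\mathbb P}(\psi)$.

On a compact subinterval of $E$, all three integrands in (8) are bounded by a constant times $|X_t-X_{t_i}|$. Stopping $X$ at the exit from such an interval, and then enlarging the interval, shows that $\|\sum_{i<j}\xi_i\|=O_{\mathbb P}(\sqrt\delta)$. Since $\sqrt\delta\le\psi$, the theorem follows. ∎

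*Proof of Theorem 4.1.* We have
$$\frac{\ell_T}T=\frac1T\int_0^T\Big(ff_0-\frac12f^2\Big)(X_t)\,dt+\frac{\sqrt\sigma}T\int_0^Tf(X_t)\,dW_t ,$$
and $\pi(G^2)<\infty$ by (4). The ergodic theorem extends to integrable $\mathbb H$-valued functions by approximation with simple functions. The martingale term tends to zero in probability by Lenglart's inequality. So $\ell_T/T\to\ell:=\pi(ff_0-\frac12f^2)$ in probability in $\mathbb H$, and hence in $C^2(\overline\Theta)$. By Theorem 6.4, $\ell_{n,T}/T$ has the same limit.

By (H2), $\vartheta_0$ is the unique maximizer of $\ell$ on $\overline\Theta$, and $\nabla^2\ell(\vartheta_0)=-I$. Both estimators are therefore consistent. With high probability they are stationary points of their criteria and lie in a fixed ball on which all eigenvalues of $-\nabla^2\ell_T/T$ exceed $c$. On this event
$$cT|\hat\vartheta_{n,T}-\hat\vartheta_T|\le|\nabla\ell_T(\hat\vartheta_{n,T})|=|\nabla(\ell_T-\ell_{n,T})(\hat\vartheta_{n,T})|\le C\|\ell_{n,T}-\ell_T\| .$$
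This proves (i).

The martingale central limit theorem gives $\nabla\ell_T(\vartheta_0)/\sqrt T\to\mathcal N(0,\sigma I)$ in law. By Taylor's formula,
$$\sqrt T(\hat\vartheta_T-\vartheta_0)\to\mathcal N(0,\sigma I^{-1})\quad\text{in law.} \tag{13}$$
Since $\sqrt T\,r_p\le\max\big(T^{-1/2},(T\delta^{p-2})^{1/2}\big)$, statement (ii) follows from (i) and (13). ∎

### 6.2 Lower bounds

In this subsection $X$ is the process (6), $\vartheta_0=(\alpha,\beta)^\top$, $1<\nu<2$ and $N=T\delta^{\nu-1}=n\delta^\nu$. Put $c_t=2\alpha/(\sigma(1-e^{-\alpha t}))$. The transition density of $X$ is
$$q_t(x,y)=c_t\,e^{-u-w}w^{\nu-1}\sum_{k\ge0}\frac{(uw)^k}{k!\,\Gamma(\nu+k)},\qquad u=c_txe^{-\alpha t},\quad w=c_ty. \tag{14}$$
In other words, under $\mathbb P_x$ the variable $c_tX_t$ is gamma distributed with shape $\nu+\Pi$, where $\Pi$ is Poisson with mean $u$.

Both lower bounds come from the sampling intervals at whose ends $X$ is of order $\delta$. Define
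$$A_i=\{c_\delta X_{t_i}\in[1,2],\ c_\delta X_{t_{i+1}}\in[3,4]\},\qquad V=\sum_{i<n}1_{A_i},\qquad K_i=\int_{t_i}^{t_{i+1}}\frac{dt}{X_t}.$$
The events $A_i$ belong to $\mathcal F_{n,T}$.

**Lemma 6.5.** *If $N\to\infty$, then $V\ge cN$ w.h.p.*

**Lemma 6.6.** *Given $\mathcal F_{n,T}$, the variables $K_i$ are independent. There are $\lambda_0,c>0$ such that, for small $\delta$, a.s. on $A_i$,*
$$\sup_{a\in\mathbb R}\mathbb P\big(a\le K_i\le a+\lambda_0\mid\mathcal F_{n,T}\big)\le1-c .$$

**Lemma 6.7.** *For $x>0$ and $0<t\le1$, we have $\mathbb E_x[1/X_t]\le C/x$ and $\mathbb E_x[(X_t-x)^2/X_t]\le Ct(1+x)$.*

We also use the Kolmogorov–Rogozin inequality [19, Chapter 2]. Let $Q(\eta;\lambda)=\sup_aP(a\le\eta\le a+\lambda)$. For independent random variables $\eta_i$ and $\lambda\ge\lambda_0>0$,
$$Q\Big(\sum_i\eta_i;\lambda\Big)\le C\,\frac\lambda{\lambda_0}\Big(\sum_i\big(1-Q(\eta_i;\lambda_0)\big)\Big)^{-1/2}, \tag{15}$$
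with an absolute constant $C$.

*Proof of Theorem 4.2(i).* Projecting $Z_{n,T}$ onto the convex set $\overline\Theta$ does not increase its distance from $\hat\vartheta_T$. So assume $Z_{n,T}\in\overline\Theta$.

Let $K=\sum_{i<n}K_i$. Itô's formula gives $\int_0^TdX_t/X_t=\log(X_T/x_0)+\sigma K/2$. With high probability $\hat\vartheta_T\in\Theta$ and $|\log(X_T/x_0)|\le T$. On this event the likelihood equation for $\beta$ reads
$$K=\Phi(\hat\vartheta_T),\qquad\text{where}\quad\Phi(\vartheta_1,\vartheta_2)=\frac{\vartheta_1T+\log(X_T/x_0)}{\vartheta_2-\sigma/2},$$
and $\Phi$ is Lipschitz on $\overline\Theta$ with constant $CT$.

Note that $\sqrt{\delta^{\nu-1}/T}=\sqrt N/T$. Up to an event of vanishing probability, the event in (i) therefore implies
$$|K-\Phi(Z_{n,T})|\le C\varepsilon\sqrt N .$$
The variable $\Phi(Z_{n,T})$ is $\mathcal F_{n,T}$-measurable. Apply (15) conditionally on $\mathcal F_{n,T}$ with $\lambda=2C\varepsilon\sqrt N$, which eventually exceeds $\lambda_0$. By Lemma 6.6, the conditional probability of the last inequality is at most $C\varepsilon\sqrt{N/V}$. Lemma 6.5 completes the proof. ∎

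*Proof of Theorem 4.2(ii).* We use a linear martingale estimating function in the sense of Bibby and Sørensen [5]; see also [18]. Let
$$a(x)=(-x,1)^\top,\qquad\phi(x)=(-1,1/x)^\top,\qquad\phi_\delta(x)=(-1,1/(x+\delta))^\top,$$
and $\check I=T^{-1}\int_0^T(\phi_\delta a^\top)(X_{\underline t})\,dt$. Define
$$\check\vartheta=(\check\alpha,\check\beta)^\top=\check I^{-1}\frac1T\int_0^T\phi_\delta(X_{\underline t})\,dX_t,\qquad
\tilde\vartheta_{n,T}=-\frac{\log(1-\check\alpha\delta)}{\check\alpha\delta}\,\check\vartheta, \tag{16}$$
with an arbitrary value where these formulas make no sense.

Put $\gamma=(1-e^{-\alpha\delta})/(\alpha\delta)$. Variation of constants in (6) gives $\check\vartheta-\gamma\vartheta_0=\check I^{-1}\check s$, where
$$\check s=\frac1T\int_0^T\phi_\delta(X_{\underline t})\,e^{-\alpha(\underline t+\delta-t)}\sqrt{\sigma X_t}\,dW_t .$$
Also, w.h.p. $\hat\vartheta_T-\vartheta_0=I_T^{-1}s_T$, where
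$$I_T=\frac1T\int_0^T(\phi a^\top)(X_t)\,dt\to I,\qquad s_T=\frac1T\int_0^T\phi(X_t)\sqrt{\sigma X_t}\,dW_t=O_{\mathbb P}(T^{-1/2}).$$

Consider
$$\Sigma=\int_0^T\Big(|\phi_\delta(X_{\underline t})-\phi(X_t)|^2X_t+|\phi_\delta(X_{\underline t})|^2\frac{(X_t-X_{\underline t})^2}{X_t}\Big)dt .$$
The first integrand equals $(X_t-X_{\underline t}-\delta)^2/\big(X_t(X_{\underline t}+\delta)^2\big)$. By Lemma 6.7 and $1<\nu<2$,
$$\mathbb E_\pi\Sigma\le CT\int\Big(\delta(1+x)+\frac{\delta(1+x)+\delta^2/x}{(x+\delta)^2}\Big)\pi(dx)\le CT\delta^{\nu-1}.$$
The part of $\Sigma$ over $[0,2]$ tends to zero pathwise. So $\Sigma=O_{\mathbb P}(N)$ by Lemma 6.1.

Moreover, $\int_0^T(X_t+1/X_t)\,dt=O_{\mathbb P}(T)$. Cauchy–Schwarz then gives $\check I-I_T=O_{\mathbb P}(\sqrt{N/T})$, which tends to zero. The stochastic integral $T(\check s-s_T)$ has quadratic variation $O_{\mathbb P}(N+\delta^2T)=O_{\mathbb P}(N)$. Therefore
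$$(\check\vartheta-\gamma\vartheta_0)-(\hat\vartheta_T-\vartheta_0)=\check I^{-1}(\check s-s_T)+(\check I^{-1}-I_T^{-1})s_T=O_{\mathbb P}(\sqrt N/T).$$

The map $\check\vartheta\mapsto\tilde\vartheta_{n,T}$ sends $\gamma\vartheta_0$ to $\vartheta_0$. On bounded sets its derivative differs from the identity by $O(\delta)$. Hence $\tilde\vartheta_{n,T}-\vartheta_0=\check\vartheta-\gamma\vartheta_0+O_{\mathbb P}(\delta/\sqrt T)$. Since $\delta/\sqrt T\le\sqrt N/T$, the proof is complete. ∎

*Proof of Theorem 4.3.* Here $\ell_{n,T}$ and $\ell_T$ refer to the root model. Assume $N\to\infty$. Write $m=m(\cdot,\vartheta_0)$ and $v=(\alpha,\beta-\sigma/4)^\top$, so that $v^\top\nabla_\vartheta m=m$. Then
$$\Xi:=v^\top\nabla(\ell_{n,T}-\ell_T)(\vartheta_0)=M+\int_0^Tm(Y_{\underline t})\big(m(Y_t)-m(Y_{\underline t})\big)dt=M-\frac H2+\frac D2,$$
where
$$M=\sqrt\sigma\int_0^T\big(m(Y_{\underline t})-m(Y_t)\big)dW_t,\qquad H=\int_0^T\big(m(Y_t)-m(Y_{\underline t})\big)^2dt,$$
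$$D=\int_0^T\big(m^2(Y_t)-m^2(Y_{\underline t})\big)dt .$$

*The term $H$.* Both summands of $m$ in (7) are decreasing in $y$. So the contribution of $[t_i,t_{i+1}]$ to $H$ is at least
$$c\int_{t_i}^{t_{i+1}}\big(X_t^{-1/2}-X_{t_i}^{-1/2}\big)^2dt\ \ge\ c\Big(\sqrt{K_i}-\sqrt{\delta/X_{t_i}}\Big)^2 .$$
On $A_i$ we have $\delta/X_{t_i}\le C$. By Lemma 6.6, on $A_i$ the event $|K_i-\delta/X_{t_i}|>\lambda_0/2$ has conditional probability at least $c$. When it occurs, the contribution exceeds a positive constant. These events are conditionally independent given $\mathcal F_{n,T}$. Chebyshev's inequality and Lemma 6.5 give $H\ge cN$ w.h.p.

*The term $M$.* It is the terminal value of a continuous local martingale with quadratic variation $\sigma H$, and $H\to\infty$ in probability. By time change to a Brownian motion, $M/H\to0$ in probability.

*The term $D$.* Fix $\varepsilon\in(0,1)$. Let $u$ be obtained from $m^2$ by replacing $y^{-2}$ with $(y^2+\varepsilon\delta)^{-1}$. The invariant density $\rho$ of $Y$ is $Cy^{2\nu-1}e^{-cy^2}$. The substitution $y=\sqrt{\varepsilon\delta}\,z$ gives
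$$\int|m^2-u|\,\rho\,dy\le C(\varepsilon\delta)^{\nu-1},\qquad\int u'^2\rho\,dy\le C(\varepsilon\delta)^{\nu-3}.$$
By Lemma 6.2, $\mathbb E_\pi|D|\le C\varepsilon^{\nu-1}N+C\varepsilon^{(\nu-3)/2}\sqrt N$. As $\varepsilon$ is arbitrary, $D=o_{\mathbb P_\pi}(N)$. The part of $D$ over $[0,t_j]$ tends to zero pathwise, so $D=o_{\mathbb P}(N)$ by Lemma 6.1.

Together these estimates give $\Xi\le-cN$ w.h.p.

Both criteria are quadratic in $\vartheta$. Let $-TI_{n,T}$ and $-TI_T$ be their Hessians. With high probability both estimators are stationary points, and then
$$\Xi/T=v^\top I_{n,T}(\hat\vartheta_{n,T}-\hat\vartheta_T)+v^\top(I_{n,T}-I_T)(\hat\vartheta_T-\vartheta_0).$$
By Theorems 4.1 and 6.4 with $p=2\nu$, both $\hat\vartheta_{n,T}-\hat\vartheta_T$ and $I_{n,T}-I_T$ are $O_{\mathbb P}(\delta^{\nu-1})$. Also $I_{n,T}\to I$ and $\hat\vartheta_T\to\vartheta_0$ in probability. Hence
$$v^\top I(\hat\vartheta_{n,T}-\hat\vartheta_T)\le-c\,\delta^{\nu-1}\quad\text{w.h.p.} \tag{17}$$
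This proves (i).

Sufficiency in (ii) is Theorem 4.1(ii). For necessity, suppose that $T\delta^{2\nu-2}$ is bounded away from zero along a subsequence. Along it $N\to\infty$, and (17) gives, w.h.p.,
$$\sqrt T\,v^\top I(\hat\vartheta_{n,T}-\vartheta_0)\le\sqrt T\,v^\top I(\hat\vartheta_T-\vartheta_0)-c'$$
for some $c'>0$. By (13), the probability that the left side is negative has lower limit greater than $1/2$. So the AMLE is not efficient. ∎

*Proof of Corollary 4.4.* The positive statements follow from Theorem 4.1 and Example 5.2.

Let $1<\nu<3/2$, and take $T=n^{1/3}$, so that $T=\delta^{-1/2}$. Then $T\delta\to0$ and $T\delta^{\nu-1}\to\infty$. The rate in Theorem 4.2 is $\delta^{\nu/2-1/4}$, and its ratio to $\sqrt\delta$ tends to infinity. So (b) fails in models (6) and (7), and therefore so does (a). These models belong to $\mathcal C_{2\nu}$, which covers every $p<3$.

For $p<4$, take the root model with $\nu=p/2$ and the scheme $\delta=n^{-1/(p-1)}$. Then $T\delta^{p-2}=1$, so the AMLE is not efficient by Theorem 4.3. Along this scheme $T\delta^2\to0$, and $T\delta\to0$ if $p<3$. ∎

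## Appendix

*Proof of Lemma 6.1.* Under $\mathbb P$ the law of $X_1$ has a density $\varphi$ with respect to $\pi$. For $A>0$ we have $\varphi\le A+(\varphi-A)_+$. By the Markov property and the invariance of $\pi$, for every $s\ge1$ and every measurable set of paths $\mathcal A$,
$$\mathbb P\big((X_{s+t})_{t\ge0}\in\mathcal A\big)\le A\,\mathbb P_\pi(\mathcal A)+\pi\big((\varphi-A)_+\big).$$
The last term tends to zero as $A\to\infty$. ∎

*Proof of Lemma 6.2.* By expansion in an orthonormal basis it suffices to treat real $u$. We may take $k=n$ and $\pi(b^2u'^2)<\infty$.

The reversed process $\bar X_s=X_{T-s}$ solves the same equation as $X$, with a Brownian motion $\bar W$. Put $M_t=\sqrt\sigma\int_0^t(bu')(X_s)\,dW_s$, and define $\bar M$ in the same way from $\bar X$ and $\bar W$. For $u\in C^2$, apply Itô's formula in both directions of time and subtract. The drift terms cancel, which leaves
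$$u(X_t)-u(X_s)=\tfrac12(M_t-M_s)-\tfrac12(\bar M_{T-s}-\bar M_{T-t}),\qquad s\le t\le T .$$
This extends to $u\in C^1$ by locally uniform approximation of $u$ and $u'$.

Take $s=\underline t$ and integrate over $t$. The result is $\frac12\int_0^Tk_1\,dM-\frac12\int_0^Tk_2\,d\bar M$, with deterministic functions $0\le k_1,k_2\le\delta$. Each of the two integrals has second moment at most $\sigma T\delta^2\pi(b^2u'^2)$. ∎

*Proof of Lemma 6.3.* Use the coordinate $y=\int_{x_0}^xdw/b(w)$, and write $Y$ and $g$ for $X$ and $G$ in this coordinate. Then $dY_t=m(Y_t)\,dt+\sqrt\sigma\,dW_t$, where $m$ corresponds to $f_0-\sigma b'/2$. The invariant density $\rho$ of $Y$ satisfies $(\log\rho)'=2m/\sigma$. So there is a constant $C_0$ with $|m|\le C_0g$ and $|(\log\rho)'|\le C_0g$. In particular,
$$\rho(y)\le e^{C_0L|y-w|}\rho(w)\quad\text{if }g\le L\text{ between }y\text{ and }w. \tag{18}$$
Condition (3) becomes $\int_{\{g\le L\}}(g^4+g^2|g'|)\rho\,dy\le CL^{4-p}$.

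(i) Let $B=\{g\ge L\}$, and let $B^u$ be the set of points within distance $u$ of some point of $B$. Suppose that $y\in B^u$ and $g(y)\le L/2$. Then there is $z$ with $|z-y|\le u$, $g(z)=L$, and $g\le L$ between $y$ and $z$. The integral of $g^2|g'|$ over this segment is at least $7L^3/24$. By (18),
$$\rho(y)\le CL^{-3}e^{C_0Lu}\int_{|w-y|\le u,\ g(w)\le L}(g^2|g'|\rho)(w)\,dw .$$
Integrate over such $y$, and add the mass of $\{g>L/2\}$, which is bounded in (4). This gives
$$\int_{B^u}\rho\,dy\le CL^{-p}\big(1+Lu\,e^{C_0Lu}\big). \tag{19}$$

Before $Y$ reaches $B$, its drift is bounded by $C_0L$. If it reaches $B$ by time $L^{-2}$, then $Y_0\in B^U$, where
$$U=C_0/L+\sqrt\sigma\sup_{s\le L^{-2}}|W_s| .$$
The variable $U$ is independent of $Y_0$. The law of $LU$ does not depend on $L$ and has Gaussian tails. So (19) gives $\mathbb P_\pi(G^*_{L^{-2}}\ge L)\le CL^{-p}$. Cover $[0,t]$ by at most $1+tL^2$ intervals of length $L^{-2}$ and use stationarity.

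(ii) Now let $U=C_0Lt+\sqrt\sigma|W_t|$, which is again independent of $Y_0$. On $\{G_t^*<L\}$ we have $\Lambda(X_0,X_t)=|Y_t-Y_0|\le U$. On the same event, Cauchy–Schwarz gives
$$S(X_0,X_t)^2\le U\int g^4(w)\,1\{|w-Y_0|\le U,\ g\le L\text{ between }Y_0\text{ and }w\}\,dw .$$
Integrate over $Y_0$ with $U$ fixed, and use (18). The expectation in (ii) is then at most
$$2\,\mathbb E\big[U^2e^{(C_0+2)LU}\big]\int_{\{g\le L\}}g^4\rho\,dw .$$
Since $L\sqrt t\le1$, this is at most $CtL^{4-p}$. ∎

*Proof of Lemma 6.5.* By Lemma 6.1 it suffices to work under $\mathbb P_\pi$. Let $a=\mathbb P_\pi(A_0)$. The event $c_\delta X_0\in[1,2]$ has probability at least $c\delta^\nu$. Given such a value of $X_0$, the term $k=0$ of (14) shows that $c_\delta X_\delta\in[3,4]$ with probability at least $c$. Hence $\mathbb E_\pi V=na\ge cN$.

Since $\Gamma(\nu+k)\ge k!\,\Gamma(\nu)$, the series in (14) is at most $e^{u+w}/\Gamma(\nu)$. Thus $q_t(x,y)\le c_t^\nu y^{\nu-1}/\Gamma(\nu)$ for all $t,x,y$. For $y\le2/c_\delta$, the ratio of this bound to the invariant density is at most
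$$(1+C\delta)(1-e^{-\alpha t})^{-\nu}\le(1+C\delta)(1+Ct^{-\nu}).$$
The events $A_i$ and $A_{i+1}$ are disjoint. For $l\ge1$, the Markov property at time $t_{i+1}$ gives
$$\mathbb P_\pi(A_i\cap A_{i+1+l})\le(1+C\delta)\big(1+C(l\delta)^{-\nu}\big)a^2 .$$
As $\sum_ll^{-\nu}<\infty$, it follows that
$$\mathbb E_\pi V^2\le na+(1+C\delta)(1+C/N)(na)^2 .$$
Hence $V/(na)\to1$ in $L^2(\mathbb P_\pi)$. ∎

*Proof of Lemma 6.6.* By the Markov property, given $\mathcal F_{n,T}$ the pieces of the path between observation times are independent bridges.

We can write $X_t=e^{-\alpha t}Z_{s(t)}$, where $Z$ is a squared Bessel process of index $\nu-1$ and $s(t)=\sigma(e^{\alpha t}-1)/(4\alpha)$. Then $K_0=(4/\sigma)\int_0^{s(\delta)}ds/Z_s$. Yor's formula for Bessel bridges [21] gives, for $\lambda\ge0$,
$$\mathbb E\big[e^{-\lambda K_0}\mid X_0=x,\ X_\delta=y\big]=\frac{\mathcal I_{\sqrt{(\nu-1)^2+8\lambda/\sigma}}(z)}{\mathcal I_{\nu-1}(z)},\qquad z=2c_\delta e^{-\alpha\delta/2}\sqrt{xy},$$
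where $\mathcal I$ is the modified Bessel function of the first kind.

The conditional law thus depends on $(x,y,\delta)$ only through $z$, and it is weakly continuous in $z$. It is not a point mass. Indeed, $\log\mathcal I_a(z)\sim-a\log a$ as $a\to\infty$, so the logarithm of the transform is not linear in $\lambda$.

On $A_i$ we have $z\in[3,6]$ for small $\delta$. If the lemma failed, there would be points $z_k\in[3,6]$ whose laws give mass at least $1-1/k$ to intervals of length $1/k$. The law at a limit point of $(z_k)$ would then be a point mass, a contradiction. ∎

*Proof of Lemma 6.7.* By (14), $\mathbb E_x[1/X_t]=c_t\,\mathbb E[1/(\nu-1+\Pi)]$. For integers $k\ge0$,
$$\frac1{\nu-1+k}\le\frac C{k+1}\qquad\text{and}\qquad\frac1{\nu-1+k}\le\frac1{k+1}+\frac C{(k+1)(k+2)} .$$
Also $\mathbb E[1/(\Pi+1)]\le1/u$ and $\mathbb E[1/((\Pi+1)(\Pi+2))]\le1/u^2$. Therefore
$$\mathbb E_x[1/X_t]\le C/x\qquad\text{and}\qquad\mathbb E_x[1/X_t]\le e^{\alpha t}/x+Ct/x^2 .$$
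Since $\mathbb E_xX_t\le xe^{-\alpha t}+\beta t$, we obtain
$$\mathbb E_x\frac{(X_t-x)^2}{X_t}=\mathbb E_xX_t-2x+x^2\,\mathbb E_x\frac1{X_t}\le x(e^{\alpha t}+e^{-\alpha t}-2)+Ct\le Ct(1+x).\qquad∎$$

## References

[1] R. Altmeyer, Central limit theorems for discretized occupation time functionals, arXiv:1909.00474.

[2] R. Altmeyer and J. Chorowski, Estimation error for occupation time functionals of stationary Markov processes, *Stochastic Process. Appl.* 128 (2018), 1830–1848.

[3] R. Azencott and Y. Gadhyan, Accuracy of maximum likelihood parameter estimators for Heston volatility SDE, arXiv:1403.4893.

[4] M. Ben Alaya and A. Kebaier, Asymptotic behavior of the maximum likelihood estimator for ergodic and nonergodic square-root diffusions, *Stoch. Anal. Appl.* 31 (2013), 552–573.

[5] B. M. Bibby and M. Sørensen, Martingale estimation functions for discretely observed diffusion processes, *Bernoulli* 1 (1995), 17–39.

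[6] Y. Cheng, N. Hufnagel and H. Masuda, Estimation of ergodic square-root diffusion under high-frequency sampling, *Econometrics and Statistics* (2024).

[7] O. Chernova, O. Dehtiar, Y. Mishura and K. Ralchenko, Rate of convergence of discretized drift parameters estimators in the Cox–Ingersoll–Ross model, *Comm. Statist. Theory Methods* (2024).

[8] J. M. C. Clark and R. J. Cameron, The maximum rate of convergence of discrete approximations for stochastic differential equations, in *Stochastic Differential Systems*, Lecture Notes in Control and Inform. Sci. 25, Springer, 1980, 162–171.

[9] D. Florens-Zmirou, Approximate discrete-time schemes for statistics of diffusion processes, *Statistics* 20 (1989), 547–557.

[10] M. Fukushima, Y. Oshima and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed., de Gruyter, 2011.

[11] M. Huzak, Estimating a class of diffusions from discrete observations via approximate maximum likelihood method, arXiv:1607.06699.

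[12] M. Huzak, S. Lubura Strunjak and A. Vlahek Štrok, An approximate maximum likelihood estimator of drift parameters in a multidimensional diffusion model, arXiv:2307.09199.

[13] K. Itô and H. P. McKean, *Diffusion Processes and their Sample Paths*, Springer, 1965.

[14] M. Kessler, Estimation of an ergodic diffusion from discrete observations, *Scand. J. Statist.* 24 (1997), 211–229.

[15] A. Le Breton, On continuous and discrete sampling for parameter estimation in diffusion type processes, *Math. Programming Stud.* 5 (1976), 124–144.

[16] T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, *Astérisque* 157–158 (1988), 249–271.

[17] B. Ning, Local asymptotic normality for Cox–Ingersoll–Ross drift parameters under high-frequency sampling and the strict Feller condition, arXiv:2611.19479.

[18] B. Ning and Y. Shimizu, Local asymptotic normality for CKLS drift parameters under high-frequency sampling, arXiv:2612.12611.

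[19] V. V. Petrov, *Limit Theorems of Probability Theory*, Oxford University Press, 1995.

[20] M. Sørensen, Efficient estimation for ergodic diffusion processes sampled at high frequency, arXiv:2401.04689.

[21] M. Yor, Loi de l'indice du lacet brownien, et distribution de Hartman–Watson, *Z. Wahrsch. Verw. Gebiete* 53 (1980), 71–95.

[22] N. Yoshida, Estimation for diffusion processes from discrete observation, *J. Multivariate Anal.* 41 (1992), 220–242.
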